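\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dg}{dg}
\newcommand{\eps}{\varepsilon}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Small-correlation expansions for the inverse Ising problem\\ at arbitrarily large susceptibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the small-correlation expansion of Sessak and Monasson, with its loop diagrams resummed, is asymptotic to all orders for the zero-field inverse Ising problem. Suppose that the couplings, of arbitrary signs, have bounded operator norm, and that the squared correlations of each spin with the others sum to at most $\eps^2$, with $\eps$ small. Then truncation at order $n$ gives the couplings with a root-mean-square error $O(\eps^{n+1})$ per spin. The bound is uniform in the number $N$ of spins and in the largest eigenvalue of the correlation matrix, which may diverge. We also locate the limit of tractability. For correlation matrices with eigenvalues at least $1/2$ and off-diagonal entries bounded by $N^{-\gamma}$, the expansion gives the couplings to any inverse-polynomial accuracy in polynomial time if $\gamma>1/2$, whereas reaching accuracy $N^{-2}$ is NP-hard if $\gamma<1/2$.
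\end{abstract}

\section{Introduction}

Finding the couplings $J_{ij}$ of an Ising model from its correlations $c_{ij}$ is a basic task of statistical inference \cite{review}. It is intractable in general \cite{montanari,bgs}, and explicit approximations are widely used. Sessak and Monasson \cite{sm} organized them into an expansion in powers of the correlations. They observed that the series breaks down when the largest eigenvalue $\Lambda$ of the off-diagonal matrix $c$ reaches one, and that summing the loop diagrams removes this breakdown in their numerical tests. Cocco and Monasson \cite{cm} later argued that the inverse problem can remain well behaved however large the correlation length is. Two questions follow. In what sense must the correlations be small for the resummed series to give the true couplings? And does it still give them when the susceptibility diverges?

This paper answers these questions at zero magnetization. The small parameter is
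\begin{equation}\label{bubble}
\eps=\max_i\Big(\sum_{j\ne i}c_{ij}^2\Big)^{1/2},
\end{equation}
which can be read from the data. For couplings of bounded operator norm, we show that the resummed series is asymptotic in $\eps$, with an error per spin that is independent of $N$ and of $\Lambda$. No geometry, randomness or sign condition is assumed. When $|c_{ij}|\le N^{-\gamma}$ with $\gamma>1/2$, and the correlation matrix is bounded below, this solves the inverse problem to any inverse-polynomial accuracy. We show that the exponent $1/2$ cannot be lowered by any polynomial-time method unless $\mathrm P=\mathrm{NP}$.

The formal side of the subject is well developed. Free energies at fixed magnetizations were expanded in \cite{plefka}. The irreducibility of the diagrams at fixed correlations is a classical principle \cite{ddm}, studied for spins in \cite{vr,kuhn}. Jacquin and Ran\c con \cite{jr} derived resummations for the inverse Ising problem from the Wetterich equation \cite{wetterich}, which we use too. On the rigorous side, Lin and Lindsey \cite{ll} proved that the analogous series for continuous fields is asymptotic at fixed dimension and fixed correlations. Estimates uniform in $N$ are available when the spectrum of $J$ has width less than one \cite{spectral}, and the leading relation between $J$ and $c$ is known for the high-temperature Sherrington--Kirkpatrick model \cite{bsxy}. The constants in these estimates deteriorate as the threshold is approached. The sum in (\ref{bubble}) is the bubble diagram of the Ginzburg criterion, without its diagonal term. Such diagrams control the critical point of high-dimensional ferromagnets \cite{aizenman}, through arguments that need positive couplings. We replace those arguments with a maximum principle. Controlling an expansion through a flow equation is in the spirit of \cite{bk}.

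Section~\ref{sec2} defines the series and states the two theorems, together with three facts on which the proofs rest. Section~\ref{sec3} proves the error bound. Section~\ref{sec4} gives the first orders and establishes the threshold $\gamma=1/2$. The three facts are proved in the Appendices. A reader who only wants the results may read Sections~\ref{series}, \ref{statements} and \ref{first}.

\section{Procedure for the resummed expansion}\label{sec2}

We call a matrix \emph{hollow} if it is real and symmetric with zero diagonal. Vectors are identified with diagonal matrices, and $\dg X$ is the diagonal part of $X$. We write $\|X\|$ for the operator norm and $\|X\|_F$ for the Frobenius norm. We write $|X|\ge\|X\|$ for the largest sum of absolute values in a row or column. A bound on the \emph{rows} of $X$ means a bound on the Euclidean norms of all its rows and columns.

\subsection{The resummed series}\label{series}

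The spins $\sigma\in\{\pm1\}^N$ have weight $\exp(\frac12\sigma^TJ\sigma+h\cdot\sigma)$, with $J$ hollow. Let $m\in(-1,1)^N$ be the magnetizations and $c$ the hollow matrix of connected correlations. We define $L,K,C,Q$ by
\begin{equation}
L=1-m^2,\qquad c=LKL,\qquad C=L+c,\qquad Q=K(1+LK)^{-1}=L^{-1}-C^{-1}.
\end{equation}
For fixed $N$ and $m$, the couplings $J^*$, fields $h^*$ and entropy $S$ that correspond to these data are analytic near $K=0$, by the inverse function theorem. The relative entropy $I=N\log2-S$ satisfies $dI=\frac12\Tr(J^*dc)+(h^*+J^*m)\cdot dm$. For one free spin it equals
\[
\psi(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m)=\tfrac12m^2+m^2w(m),
\]
where $w(m)=m^2/12+m^4/30+\cdots$ has positive coefficients. We separate the loop diagrams by defining $\Phi$ and the hollow matrix $\Sigma$ through
\begin{equation}\label{def}
I=\sum_i\psi(m_i)-\tfrac12\log\det(1+LK)+\Phi(m,K),\qquad J^*=Q-\dg Q+\Sigma(m,K).
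\end{equation}
Differentiating with respect to $c$ gives
\begin{equation}\label{PhiSigma}
\partial\Phi/\partial K_{ij}=L_iL_j\Sigma_{ij}\qquad(i<j).
\end{equation}

A subscript $r$ denotes the Taylor term of degree $r$ in $K$. Let $\Sigma^{(n)}=\sum_{r\le n}\Sigma_r$ and $\Phi^{(n)}=\sum_{r\le n+1}\Phi_r$, and let $I^{(n)}$ and $J^{(n)}$ be the corresponding truncations of (\ref{def}). At $m=0$ they read
\begin{equation}\label{Jn}
J^{(n)}_{ij}(c)=-(1+c)^{-1}_{ij}+\Sigma^{(n)}_{ij}(0,c)\quad(i\ne j),\qquad
I^{(n)}(c)=-\tfrac12\log\det(1+c)+\Phi^{(n)}(0,c).
\end{equation}
This is the loop-resummed expansion of \cite{sm}. It makes sense whenever $1+c\succ0$, and $dI^{(n)}=\frac12\Tr(J^{(n)}dc)$.

\subsection{Statement of the results}\label{statements}

At zero magnetization the fields vanish, and the inverse problem is to maximize the likelihood
\[
\mathcal L_c(J)=\tfrac12\Tr(Jc)-P(J),\qquad P(J)=\log\Big(2^{-N}\sum_\sigma e^{\sigma^TJ\sigma/2}\Big),
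\]
over hollow $J$. The maximizer, if it exists, is $J^*$, and the maximum is $I$. For $\kappa\ge1$ we set
\[
\cD(\eps,\kappa)=\Big\{c\text{ hollow}:\ \max_i\sum_jc_{ij}^2\le\eps^2,\quad 1+c\succeq1/\kappa\Big\}.
\]
No upper bound is imposed on the spectrum of $c$.

\begin{theorem}\label{main}
For every $\kappa\ge1$ and $n\ge1$ there are constants $\eps_0,A_0>0$ such that the following holds for all $N$ and all $0<\eps\le\eps_0$.
\begin{itemize}
\item[(i)] Consider a zero-field Ising model with $\|J^*\|\le\kappa$ whose correlations satisfy $\max_i\sum_jc_{ij}^2\le\eps^2$. Then
\begin{equation}\label{result}
\frac1{\sqrt N}\,\|J^*-J^{(n)}(c)\|_F\le A_0\,\eps^{n+1},\qquad \frac1N\,|I-I^{(n)}(c)|\le A_0\,\eps^{n+2}.
\end{equation}
\item[(ii)] For arbitrary data $c\in\cD(\eps,\kappa)$, let $\hat J$ maximize $\mathcal L_c$ under the constraint $\|J\|\le2\kappa$. Then (\ref{result}) holds with $\hat J$ and $\mathcal L_c(\hat J)$ in place of $J^*$ and $I$.
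\end{itemize}
\end{theorem}

\begin{theorem}\label{threshold}
Fix $\gamma>0$ and consider hollow matrices $c$ with $|c_{ij}|\le N^{-\gamma}$ and $1+c\succeq1/2$.
\begin{itemize}
\item[(i)] If $\gamma>1/2$, then for every $D>0$ there is an $n$ such that, for $N$ large enough, $J^*$ exists for every such $c$ and $\|J^*-J^{(n)}(c)\|_F\le N^{-D}$. The matrix $J^{(n)}(c)$ can be computed in polynomial time.
\item[(ii)] If $\gamma<1/2$, computing every entry of $J^*$ to within $N^{-2}$ is NP-hard under Turing reductions, even when $J^*$ is promised to exist.
\end{itemize}
\end{theorem}

From now on the constants in $O(\cdot)$ and $\lesssim$ depend only on $\kappa$ and on the fixed integers, such as $n$. We take $\eps$ small enough in terms of the same quantities.

\subsection{Three facts}

Although the theorems concern $m=0$, the proof needs the series at non-zero $m$. We rely on the following facts, proved in Appendices~\ref{appA}, \ref{appB} and \ref{appC}.

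\begin{itemize}
\item[A.] Each $\Phi_r$ and $\Sigma_r$ is a finite linear combination of diagrams, with rational coefficients independent of $N$, and $\Sigma_0=\Sigma_1=0$. If $c$ has rows $\le\eps$ and $E$ is hollow, then
\[
|\Phi_r(0,c)|\lesssim N\eps^r,\qquad|\Sigma_r(0,c)|\lesssim\eps^r,\qquad
|\partial_c\Sigma_r(0,c)[E]|\lesssim\eps^{r-1}\max_{ij}|E_{ij}|.
\]

\item[B.] Let $k\ge1$, $n\ge3k+3$ and $\eps^k\le t\le1$. Let the \emph{base point} $c\in\cD(\eps,\kappa)$ satisfy $1+c\preceq3/t$, and put $J^0=J^{(n)}(c)$ and $Y^0=J^0-1+(1+c)^{-1}$. For hollow $J$ with $\|J-J^0\|\le\eps t$, and for $\max_i|m_i|\le\sqrt t$, the equation
\[
J=Q-\dg Q+\Sigma^{(n)}(m,K)
\]
has a hollow solution $K(J,m)$, smooth in $(c,J,m)$, with $K(J^0,0)=c$. It vanishes if $c=J=0$. Its rows are $O(\eps)$, and
\begin{equation}\label{B1}
\|K\|\lesssim1/t,\qquad Q\preceq1-t/4,\qquad\|K(J,0)-c\|\lesssim\|J-J^0\|/t^2.
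\end{equation}
With $C=L+LKL$, the function $\tilde F(J,m)=I^{(n)}(m,K)-\frac12\Tr(JC)$ satisfies
\begin{equation}\label{B2}
\partial_J\tilde F[E]=-\tfrac12\Tr(EC),\qquad\nabla_m^2\tilde F-J=C^{-1}+R,\qquad|R|\lesssim\eps^{k+1}.
\end{equation}
Finally, there is a function $U$, smooth on the closed cube $\max_i|m_i|\le\sqrt t$, such that
\begin{equation}\label{B3}
\tilde F(J^0,m)=\tilde F(J^0,0)+\sum_i\psi(m_i)+\tfrac12m^TY^0m+U(m),\quad\nabla U(0)=0,\quad|\nabla^2U|\lesssim\eps t.
\end{equation}

\item[C.] The model in Theorem~\ref{main}(i) satisfies $1+c\succeq1/(12\kappa^2)$.
\end{itemize}

By fact C, part (i) of Theorem~\ref{main} follows from part (ii) with $12\kappa^2$ in place of $\kappa$.

\section{Error bound at arbitrary susceptibility}\label{sec3}

Fix $k\ge1$ and $n\ge3k+3$. The main step is to show that the series gives the correct free energy:
\begin{equation}\label{free}
P(J^{(n)}(c))=\tfrac12\Tr\big(J^{(n)}(c)\,c\big)-I^{(n)}(c)+O(N\eps^k)\qquad\text{for all }c\in\cD(\eps,\kappa).
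\end{equation}
We turn on the large eigenvalues of $c$ gradually. Along the way we compare the true free energy at fixed magnetizations with explicit upper and lower bounds.

\subsection{The flow equation}\label{flow}

The true free energy at fixed magnetizations, without its naive mean-field energy, is
\[
F(J,m)=\sup_h\Big[h\cdot m-\log\Big(2^{-N}\sum_\sigma e^{\sigma^TJ\sigma/2+h\cdot\sigma}\Big)\Big]+\tfrac12m^TJm .
\]
If $\Gamma$ is the true covariance matrix at $(J,m)$, then
\begin{equation}\label{exact}
\partial_JF[E]=-\tfrac12\Tr(E\Gamma),\qquad\nabla^2_mF-J=\Gamma^{-1},\qquad\dg\Gamma=1-m^2,\qquad F(J,0)=-P(J).
\end{equation}
The first two identities form the Wetterich equation, which $\tilde F$ solves up to the error $R$. Since $m_i=\avg{\tanh(h_i+(J\sigma)_i)}$, we have $|h_i-\tanh^{-1}m_i|\le|J|$. Hence $F-\sum_i\psi(m_i)$ is Lipschitz on the cube, while $\psi'$ is infinite at $\pm1$.

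We use (\ref{exact}) as follows. Let $J_t$ be a smooth path and $G_t(m)$ a trial function with $\partial_tG_t$ bounded. The minimum over $m$ of $F(J_t,m)-G_t(m)$ is Lipschitz in $t$. For almost every $t$, its derivative equals $\partial_t(F-G_t)$ at any minimizer. At an interior minimizer we also have $\Gamma^{-1}\succeq\nabla^2G_t-J_t$. The same statements hold for the maximum, with the inequality reversed.

\subsection{A path in the space of correlations}

Fix $c\in\cD(\eps,\kappa)$. For $0\le t\le1$, apply $g_t(x)=x/(1+tx_+)$ to the eigenvalues of $c$, and set
\[
c_t=g_t(c)-\dg g_t(c),\qquad J_t=J^{(n)}(c_t),\qquad Q_t=1-(1+c_t)^{-1},\qquad Y_t=J_t-Q_t .
\]
Any function of $c$ bounded in modulus by $|x|$ has rows $\le\eps$. Also $0\le x-g_t(x)\le tx^2$, so the entries of $-\dg g_t(c)$ lie in $[0,t\eps^2]$. Thus $c_0=c$, $c_t\in\cD(\eps,\kappa)$ and $1+c_t\preceq3/t$.

With $B=g_t(c)_+$ we have $\dot c_t=-B^2+\dg B^2$. The entries of $\dot c_t$ are bounded by $\eps^2$, and its trace norm by $2N\eps^2$. The matrix
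\[
T=(1+c_t)^{-1}B=\big[1+(1+c_t)^{-1}\dg g_t(c)\big]\,(1+g_t(c))^{-1}B
\]
has norm $O(1)$ and rows $O(\eps)$, and $\|\dot Q_t+TT^T\|\lesssim\eps^2$. Since $Y_t=\Sigma^{(n)}(0,c_t)-\dg Q_t$, fact A gives $|\dot Y_t|\lesssim\eps^2$. We can therefore write
\begin{equation}\label{Jdot}
\dot J_t=-A+\alpha,\qquad A\succeq0,\qquad\|A\|\lesssim1,\qquad A_{ii}\lesssim\eps^2,
\end{equation}
where $\alpha=O(\eps^2)$ is a scalar.

\subsection{Bounded susceptibility}

We first reach $c_1$ along the segment $sc_1$, $0\le s\le1$. Use fact B with $t=1$, base point $sc_1$ and $J=J^{(n)}(sc_1)$. It then holds on the whole cube. At $s=0$ we have $F=\tilde F=\sum_i\psi(m_i)$.

The minimum of $F-\tilde F+\eps^k\sum_i\psi(m_i)$ is interior. Since $C^{-1}=L^{-1}-Q\succeq L^{-1}/4$, at a minimizer
\[
\Gamma^{-1}\succeq C^{-1}+R-\eps^kL^{-1}\succeq(1-O(\eps^k))\,C^{-1},
\]
and so $\Gamma-C\preceq O(\eps^k)$. The matrices $\Gamma$ and $C$ have the same diagonal, and $J'=\partial_sJ$ has norm $O(1)$. Hence
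\[
\partial_s(F-\tilde F)=-\tfrac12\Tr\big[(J'+\|J'\|)(\Gamma-C)\big]\ge-O(N\eps^k).
\]
The maximum of $F-\tilde F-\eps^k\sum_i\psi(m_i)$ is treated in the same way, with the inequalities reversed. Integrating over $s$ gives
\begin{equation}\label{start}
\sup_m|F(J_1,m)-\tilde F(J_1,m)|\lesssim N\eps^k .
\end{equation}

\subsection{Large susceptibility}

We now lower $t$ from $1$ to $\eps^k$, using fact B with base point $c_t$. The series is available only for $|m_i|\le\sqrt t$, whereas the comparison requires a trial function on the whole cube. We therefore cut off the large magnetizations. In the lower bound on $F$, the errors so created will be absorbed by the positive quartic term of $\psi$.

\paragraph{The trial function.}
Let $q=5k$ and $a=\delta\sqrt t$, with a constant $\delta\le1/2$ chosen below. Define
\[
\chi(z)=\frac z{(1+z^{2q})^{1/2q}},\qquad\theta(z)=\frac{z^{2q}}{1+z^{2q}},\qquad e(z)=\min(|z|^{2q-1},z^2).
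\]
Direct differentiation shows that $\chi$, $\chi'$ and $(1+z^2)\chi''$ are bounded, and that
\begin{equation}\label{chi}
z\chi'=(1-\theta)\chi,\qquad|z-\chi|\le|z|\theta,\qquad(1+z^2)\theta+|1-\chi'|+|\chi''|\lesssim e .
\end{equation}
Put $z_i=m_i/a$, $x_i=a\chi(z_i)$ and $\cE=\sum_ie(z_i)$. Then $|x_i|\le a$ and $\partial_tx_i=x_i\theta(z_i)/2t$. With $U_t$ as in (\ref{B3}), we take
\begin{equation}\label{G}
G_t(m)=\tilde F(J_t,0)+\tfrac12m^T(1+Y_t)m+\sum_im_i^2\,w(x_i)+U_t(x).
\end{equation}
For the rest of this subsection, $C$ and $R$ are evaluated at $(J_t,x)$, and $\Gamma$ at $(J_t,m)$.

\paragraph{Its Hessian.}
Let $H=\nabla^2G_t-J_t$. By (\ref{B3}), $|\partial_iU_t(x)|\lesssim\eps ta$. Moreover
\[
\frac{d^2}{dm^2}\big[m^2w(x)\big]=2w+4mw'\chi'+m^2w''\chi'^2+m^2w'\chi''/a=O(a^2).
\]
Thus $\|H-(1+c_t)^{-1}\|\lesssim(\delta^2+\eps)t$, with a constant independent of $\delta$. We fix $\delta$ so small that $H\succeq t/4$.

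By (\ref{chi}), the last display differs from $d^2[x^2w(x)]/dx^2$ by $O(a^2\min(1,e(z)))$. The Hessian of $U_t(x)$ in $m$ is $\chi'\,\nabla^2U_t\,\chi'$ plus the diagonal matrix with entries $\chi''(z_i)\partial_iU_t/a$. Comparing with (\ref{B2}) and (\ref{B3}), we obtain
\begin{equation}\label{HV}
H=C^{-1}+V,\qquad\|V\|\lesssim t,\qquad\sum_{ij}|V_{ij}|\lesssim N\eps^k+t\cE ,
\end{equation}
where $V$ includes $R$. The rows of $C$ are $O(1)$, and so are those of $H^{-1}=C-CVH^{-1}$. By (\ref{Jdot}) and the bound on the rows of $K$, we have $(CAC)_{ii}\lesssim\eps^2$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{entries}
|(CAC)_{ij}|\lesssim\eps^2,\qquad|(CAH^{-1})_{ij}|\lesssim\eps .
\end{equation}
These bounds do not involve the susceptibility $1/t$.

\paragraph{Its derivative in $t$.}
From (\ref{B2}), (\ref{B3}) and (\ref{G}),
\[
\partial_tG_t=-\tfrac12\Tr(\dot J_tC)+\tfrac12(m-x)^T\dot Y_t(m+x)+\sum_i\big[m_i^2w'(x_i)+\partial_iU_t\big]\frac{x_i\theta(z_i)}{2t}.
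\]
The second term is bounded by $|\dot Y_t|\sum_i[(m_i-x_i)^2+2a|m_i-x_i|]\lesssim\eps^2t\cE$. The terms containing $\partial_iU_t$ sum to $O(\eps t\cE)$. Also $\Tr(\Gamma-C)=\sum_i(x_i^2-m_i^2)=O(t\cE)$. Using (\ref{exact}) and (\ref{Jdot}) we find
\begin{equation}\label{dt}
\partial_t(F-G_t)=\tfrac12\Tr A(\Gamma-C)-\sum_i\zeta_i+O(\eps t\cE),
\end{equation}
where
\[
\zeta_i=\frac{m_i^2\,x_iw'(x_i)\,\theta(z_i)}{2t}\asymp t\,e(z_i)\min(1,|z_i|^5).
\]
The two-sided estimate on $\zeta_i$ holds because $x^2/6\le xw'(x)\lesssim x^2$ for $|x|\le1/2$.

\paragraph{Lower bound on $F$.}
The minimum of $F-G_t$ is interior, and there $\Gamma\preceq H^{-1}$. By (\ref{HV}) and (\ref{entries}),
\[
\Tr A(\Gamma-C)\le-\Tr(CAH^{-1}V)\lesssim N\eps^k+\eps t\cE .
\]
Apart from $O(N\eps^k)$, the right side of (\ref{dt}) is thus at most $\sum_i[O(\eps)\,t\,e(z_i)-\zeta_i]$. A summand can be positive only if $|z_i|\lesssim\eps^{1/5}$, and it is then $O(\eps^k)$ since $q=5k$. Hence $\partial_t\min_m(F-G_t)\le O(N\eps^k)$.

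At $t=1$ we have $|\partial_iU_1|\lesssim\eps$ on the whole cube, so
\begin{align}
\tilde F(J_1,m)-G_1(m)&=\sum_im_i^2\big[w(m_i)-w(x_i)\big]+U_1(m)-U_1(x)\label{init}\\
&\ge\sum_i|m_i-x_i|\big(|m_i|^3/12-O(\eps)\big).\nonumber
\end{align}
A summand can be negative only if $|m_i|\lesssim\eps^{1/3}$, and it is then $O(\eps^k)$. Together with (\ref{start}), this gives
\begin{equation}\label{lower}
F(J_t,m)\ge G_t(m)-O(N\eps^k)\qquad(\eps^k\le t\le1).
\end{equation}

\paragraph{Upper bound on $F$.}
Let $\varphi$ be a smooth convex function on $(-1,1)$ that vanishes on $[-\frac12,\frac12]$ and tends to infinity at $\pm1$. Take
\[
G_t^+=G_t+\sum_i\big[p_t(m_i)+\varphi(m_i)\big],\qquad p_t(m)=\eps^k\Big(\frac{m^2}{\eps t}\Big)^q .
\]
We have, for $|m|\le1$,
\begin{equation}\label{barrier}
\eps^2p_t''(m)+t\,e(m/a)+\frac1t\mathbf 1_{|m|>1/2}\lesssim\eps^k+\frac\eps t\big(\eps^k+p_t(m)\big).
\end{equation}
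For the first term, distinguish $m^2\le\eps t$ from $m^2>\eps t$. The other two terms are $O(\eps^k)$ if $m^2\le\eps^{1/2}t$. Otherwise they are $O(1/t)$, while $p_t\ge1/\eps$.

The maximum of $F-G_t^+$ is interior, and there $\Gamma\succeq(H+p_t''+\varphi'')^{-1}$. Dropping $\varphi''$ changes this inverse by a matrix of norm at most $4/t$ and of rank at most $\#\{i:|m_i|>1/2\}$. Furthermore
\[
(H+p_t'')^{-1}\succeq2C-C(H+p_t'')C=C-C(V+p_t'')C .
\]
We insert these bounds in (\ref{dt}), and use (\ref{HV}), (\ref{entries}), (\ref{barrier}) and $\partial_tp_t=-qp_t/t$. At the maximizer,
\[
\partial_t(F-G_t^+)\ge\frac{q-O(\eps)}t\sum_ip_t(m_i)-O(N)\Big(\eps^k+\frac{\eps^{k+1}}t\Big).
\]
The first term is non-negative, and the second has integral $O(N\eps^k)$ over $[\eps^k,1]$. At $t=1$ the difference (\ref{init}) is $O(\cE)$, so (\ref{start}) and (\ref{barrier}) give $F-G_1^+\le O(N\eps^k)$. Therefore
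\begin{equation}\label{upper}
F(J_t,m)\le G_t^+(m)+O(N\eps^k)\qquad(\eps^k\le t\le1).
\end{equation}

At $m=0$ both trial functions equal $\tilde F(J_t,0)=I^{(n)}(c_t)-\frac12\Tr(J_tc_t)$. So (\ref{lower}) and (\ref{upper}) prove (\ref{free}) for $c_t$ at $t=\eps^k$. On $[0,\eps^k]$, the derivative of $P(J_t)+I^{(n)}(c_t)-\frac12\Tr(J_tc_t)$ is $\frac12\Tr\dot J_t(\Gamma-1-c_t)$, with $\Gamma$ taken at $m=0$. This is $O(N)$, because $\Gamma$ and $1+c_t$ are positive with trace $N$. This proves (\ref{free}).

\subsection{From the free energy to the couplings}

Take $k=4j$ with $j\ge4$, and put $t=\eps^j$ and $\rho=\eps^{3j}$. Let $E$ be hollow with $\|E\|\le1$, and use fact B with base point $c_t$. For $0\le s\le\rho$, the matrix $c'=K(J_t+sE,0)$ satisfies $J^{(n)}(c')=J_t+sE$ and $\|c'-c_t\|\lesssim\eps^j$. In particular $c'\in\cD(2\eps,2\kappa)$, and (\ref{free}) gives
\[
P(J_t+sE)=-\tilde F(J_t+sE,0)+O(N\eps^{4j}).
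\]
Let $\Gamma_t$ be the true covariance at $(J_t,0)$. By convexity of $P$ and by (\ref{B2}),
\[
\tfrac12\Tr(E\Gamma_t)\le\frac{P(J_t+\rho E)-P(J_t)}\rho\le\tfrac12\Tr(Ec_t)+O(N\eps^j).
\]
The same holds for $-E$. For hollow $J$ of norm $O(1)$, convexity therefore yields
\[
P(J)\ge P(J_t)+\tfrac12\Tr(J-J_t)\Gamma_t\ge\tfrac12\Tr(Jc_t)-I^{(n)}(c_t)-O(N\eps^j).
\]
Replacing $c_t$ by $c$ costs $O(Nt)$, by the bound on the trace norm of $\dot c_t$. We have shown that
\begin{equation}\label{dual}
\mathcal L_c(J)\le I^{(n)}(c)+O(N\eps^j)\qquad(\|J\|\le2\kappa).
\end{equation}
The same argument gives (\ref{dual}) on the larger set $\cD(2\eps,2\kappa)$.

Since $\dg Q_0=-\dg[c^2(1+c)^{-1}]=O(\eps^2)$, we have $\|J^{(n)}(c)\|\le\kappa+O(\eps^2)$. So $J^{(n)}(c)$ satisfies the constraint, and (\ref{free}) and (\ref{dual}) give
\begin{equation}\label{value}
\mathcal L_c(\hat J)=I^{(n)}(c)+O(N\eps^j).
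\end{equation}
Now let $E=\hat J-J^{(n)}(c)$ and $s=\eps^{j/2}$. Apply (\ref{dual}) to $\hat J$ at $c+sE\in\cD(2\eps,2\kappa)$, and subtract (\ref{value}). By (\ref{Jn}) and fact A, $J^{(n)}$ is Lipschitz in operator norm on this convex set. Hence
\[
\tfrac s2\Tr(\hat JE)\le I^{(n)}(c+sE)-I^{(n)}(c)+O(N\eps^j)=\tfrac s2\Tr\big(J^{(n)}(c)E\big)+O(N\eps^j),
\]
that is, $\|E\|_F^2\lesssim N\eps^{j/2}$.

To obtain Theorem~\ref{main}(ii) at a given order $n_0$, take $j=4(n_0+1)$ and $n=12j+3$. By fact A, the terms between orders $n_0$ and $n$ are within the errors allowed in (\ref{result}). This completes the proof of Theorem~\ref{main}.

\section{Further results}\label{sec4}

\subsection{First orders and examples}\label{first}

The recursion of Appendix~\ref{recursion} gives
\[
(\Sigma_2)_{ij}=-2m_im_jK_{ij}^2,\qquad(\Sigma_3)_{ij}=\tfrac23K_{ij}^3\,\big(-1+3m_i^2+3m_j^2+3m_i^2m_j^2\big),
\]
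in agreement with \cite{sm}. At $m=0$ every vertex of a diagram of $\Phi$ has even degree at least four (Appendix~\ref{trees}). A term of $\Sigma$ involving $v$ spins therefore has order at least $2v-1$. So no such term precedes the loop with double links, as was suspected in \cite{sm}. Also $\Sigma_4(0,c)=0$, since no such diagram has five lines. Theorem~\ref{main} with $n=4$ thus bounds by $O(\eps^5)$ the error per spin of the usual Sessak--Monasson formula
\[
J_{ij}\simeq-(1+c)^{-1}_{ij}+\tanh^{-1}c_{ij}-\frac{c_{ij}}{1-c_{ij}^2}.
\]

The set $\cD$ contains data far beyond the bound $\Lambda<1$. Uniform correlations $c_{ij}=N^{-\gamma}$ with $1/2<\gamma<1$ have $\eps\to0$ and $\Lambda\to\infty$. On a box of $\mathbb Z^d$ with $d\ge5$, the critical power law $c_{xy}=\eta\,(1+|x-y|^2)^{-(d-2)/2}$, $x\neq y$, has $\eps=O(\eta)$ and $c\succeq-\eta$, while $\Lambda$ diverges with the size of the box. The two bounds persist if $c_{xy}$ is multiplied by $u_x\cdot u_y$ for arbitrary unit vectors $u_x$, which gives frustrated examples.

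\subsection{Correlations below $N^{-1/2}$}

Let $\gamma>1/2$ and apply Theorem~\ref{main}(ii) with $\kappa=2$ and $\eps=N^{1/2-\gamma}$. For a large fixed $n$ and large $N$ it gives $\|\hat J-J^{(n)}(c)\|_F\le N^{-D}$. Then $\|\hat J\|\le2+o(1)$, so the constraint $\|J\|\le4$ is inactive. The gradient of $\mathcal L_c$ vanishes at $\hat J$, which means that $\hat J=J^*$. Evaluating $J^{(n)}$ requires one matrix inversion and a fixed number of sums, each over a bounded number of indices. This proves Theorem~\ref{threshold}(i).

\subsection{Correlations above $N^{-1/2}$}

We reduce from the maximum cut problem. Using the inverse problem as a gradient oracle follows \cite{montanari,bgs}. Blocks of weakly magnetized spins are used for the direct problem near criticality in \cite{gsv}. Increasing $\gamma$ shrinks the set of inputs, so we may assume $1/3<\gamma<1/2$.

Let $-W$ be the adjacency matrix of a graph with $v$ vertices, and let $M=\max_{s\in\{\pm1\}^v}s^TWs$. Then $M$ is four times the maximum cut minus twice the number of edges. Take $v$ blocks of $b$ spins, so that $N=vb$, and a rational $\eta\in[N^{-\gamma}/2,N^{-\gamma}]$. Since $\gamma<1/2$, we can choose $b$ large but polynomial in $v$ so that
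\[
\tau:=\frac{b\eta^2}{108\,v^3}\ge100\,v^2\log(b+1).
\]
Let $X$ be a $v\times v$ positive semidefinite matrix with unit diagonal. Set $c(X)_{ij}=\eta X_{\mu\nu}$ for distinct spins $i,j$ in blocks $\mu,\nu$. Then $1+c(X)\succeq1-\eta$, so $c(X)$ is an admissible input.

\paragraph{Existence of $J^*$.}
Let $c'=c(X)+E$, with $E$ hollow and $|E_{ij}|\le1/(4N)$. Then $c'\succeq-1/2$ and $|c'_{ij}|\le2\eta$. The matrix with entries $\delta_{ij}+\sin(\pi c'_{ij}/2)$ is at least $1-\pi/4-O(N\eta^3)>0$. The signs of a Gaussian vector with this covariance have correlations $c'$. Hence $P(J)\ge\frac12\Tr(Jc')-N\log2$ for every $J$. Optimizing over $E$ gives
\[
\mathcal L_{c(X)}(J)\le N\log2-\frac1{4N}\sum_{i<j}|J_{ij}| .
\]
So $J^*$ exists and $\sum_{i<j}|J^*_{ij}|\le3N^2$.

\paragraph{The entropy detects the cuts.}
Let $\sqrt\eta\,y_\mu$ be the mean spin of block $\mu$ in the model $J^*$. Then $\avg{y_\mu y_\nu}=X_{\mu\nu}$ for $\mu\ne\nu$, and $1\le\avg{y_\mu^2}\le2$. A block mean takes $b+1$ values $x$, each with probability at most $e^{-b\psi(x)}$ under the uniform law. Since relative entropy decreases under coarse-graining,
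\begin{align*}
I(c(X))+v\log(b+1)&\ge b\sum_\mu\avg{\psi(\sqrt\eta\,y_\mu)}\\
&\ge N\psi(\sqrt\eta)+\frac{b\eta^2}{12}\,\Omega,\qquad\Omega=\sum_\mu\avg{(y_\mu^2-1)^2}.
\end{align*}
In the second step we used that $\psi$, as a function of $x^2$, is increasing with second derivative at least $1/6$. The vector $s=\operatorname{sign}y$ satisfies $\avg{\|y-s\|^2}\le\Omega$, and $\|W\|\le v$. Hence $\Tr(WX)=\avg{y^TWy}\le M+3v^{3/2}\sqrt\Omega$. Writing $\Delta=\Tr(WX)-M$, we obtain
\begin{equation}\label{penalty}
I(c(X))\ge N\psi(\sqrt\eta)+\tau\Delta_+^2-\tau/10 .
\end{equation}
Conversely, let $X=ss^T$ for an optimal $s$. The equal mixture of the two product laws with block magnetizations $\pm\sqrt\eta\,s$ has correlations $c(X)$. Thus $I(c(X))\le N\psi(\sqrt\eta)$ for this $X$.

\paragraph{The reduction.}
The concave function $\tau\Tr(WX)-I(c(X))$ has maximum at least $\tau M-N\psi(\sqrt\eta)$. For $\mu<\nu$, the derivative $\partial I/\partial X_{\mu\nu}$ is $\eta$ times the sum of the $J^*_{ij}$ between the two blocks. It is polynomially bounded, and an oracle of accuracy $N^{-2}$ gives it to within $1$. This error changes each linear approximation of the function by at most $v^2$.

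The projected subgradient method on the convex set of matrices $X$ therefore finds, in polynomial time, a point whose value is within $2v^2\le\tau/10$ of the maximum. By (\ref{penalty}) this point satisfies $\Delta-\Delta_+^2\ge-1/5$, so $-1/5\le\Delta\le6/5$. The possible values of $M$ are spaced by $4$, so $\Tr(WX)$ determines $M$. This proves Theorem~\ref{threshold}(ii).

\section{Perspectives}

At zero magnetization, a diverging susceptibility is no obstacle to the resummed expansion as long as the bubble is small. Theorem~\ref{threshold} also restricts the extension to several phases envisaged in \cite{sm}. Unless $\mathrm P=\mathrm{NP}$, no efficiently computable series can reach accuracy $N^{-2}$ for all correlations of size $N^{-\gamma}$ with $\gamma<1/2$.

Several questions remain open. We have shown that the series is asymptotic, and make no claim about its convergence. At fixed $\eps$ our errors are averages over the spins, and a bound for each coupling would be valuable. Non-zero magnetizations bring in cubic vertices, and the proof does not cover them. Finally, the Sherrington--Kirkpatrick model has typical correlations of size $N^{-1/2}$. Theorem~\ref{main} applies when its bubble is small, and it would be interesting to reach the whole paramagnetic phase.

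\appendix

\section{Diagrams of the expansion}\label{appA}

\subsection{A recursion for all orders}\label{recursion}

Let $Y=J^*-Q=\Sigma-\dg Q$. We have $F=I-\frac12\Tr(Jc)$, and this expression is stationary in $c$. So $\nabla_mF$ is the derivative of (\ref{def}) at fixed $c$. Using (\ref{PhiSigma}),
\begin{equation}\label{grad}
\partial_iF=\tanh^{-1}m_i+m_iY_{ii}+f_i,\qquad f_i=\frac{\partial\Phi}{\partial m_i}+2m_i(KL\Sigma)_{ii}.
\end{equation}
Let $D$ be the derivative in $m$ along a vector $u$, at fixed $J$. Thus $Dg=\partial_mg[u]+\partial_Kg[DK]$. Put $W=DY=-DQ$. We differentiate $K=(1-QL)^{-1}Q$, and use $\dg DK=0$ and $\nabla^2F=C^{-1}+J=L^{-1}+Y$. This gives
\begin{align}
DK&=-2K\,mu\,K-(1+KL)\,W\,(1+LK),\label{R1}\\
W&=D\Sigma+\dg(W+DK),\label{R2}\\
\Sigma u&=m\dg W+Df.\label{R3}
\end{align}

Since $J^*=K+O(K^2)$, the series $\Sigma$, $W$ and $DK$ start at degree two, and $\Phi$ and $f$ at degree three. Suppose that $\Sigma$ and $W$ are known below degree $r$. Then (\ref{PhiSigma}) gives
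\[
\Phi_r=\frac1{2r}\sum_{ij}L_iK_{ij}L_j(\Sigma_{r-1})_{ij},
\]
and (\ref{grad}) gives $f_r$. Next (\ref{R2}) gives $\dg W_r$, because $W_r$ cancels in $(W+DK)_r$. Then (\ref{R3}) gives $\Sigma_r$, and (\ref{R2}) gives the rest of $W_r$. All these terms are polynomials in $m$ and $K$.

\subsection{Irreducibility}\label{irred}

A \emph{diagram} is a multigraph whose lines carry $K$. Its vertices carry \emph{marks}, which are factors $m_i$, and \emph{legs}, which are external indices or factors $u_i$. The site indices of the vertices are summed without restriction, except for the external ones. Diagrams in which a line joins a vertex to itself vanish and are dropped. We call a diagram \emph{irreducible} if
\begin{itemize}
\item[(a)] at each vertex, the total number of line ends, legs and marks is even;
\item[(b)] for each non-empty proper set $Z$ of vertices, the number of lines leaving $Z$ plus the number of legs in $Z$ is at least three.
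\end{itemize}
In an irreducible diagram with at most three legs, every cut has at least two lines, and a cut with two lines has a leg on each side.

We claim that $\Phi_r$, $f_r$, $\Sigma_r$ and $W_r$ are combinations of irreducible diagrams with $r$ lines and with $0$, $1$, $2$ and $3$ legs respectively. The following operations clearly preserve (a) and (b): adding two marks to a vertex, turning a mark into a leg, adding a leg and a mark to a vertex, and identifying two vertices or contracting a line. So does joining the legs of a two-leg diagram into a line.

The only other operation in the recursion is the replacement of a line $xy$ by (\ref{R1}), in a diagram with at least one leg. Up to contractions, this inserts an irreducible three-leg diagram, two of whose legs become lines to $x$ and $y$. For the first term of (\ref{R1}), the inserted diagram is a single vertex with one mark. Property (a) is clear. For (b) there are three cases.
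\begin{itemize}
\item If $Z$ splits the old vertices, the old count is not reduced, because the insertion is connected.
\item If $Z$ contains no old vertex, we use (b) for the insertion. The count is three if $Z$ is the whole insertion.
\item If $Z$ contains all the old vertices, its complement has at most one leg. By the previous case at least two lines leave $Z$, and $Z$ contains a leg.
\end{itemize}
The terms $\dg(W+DK)$ and $m\dg W$ are of this type too: the insertion is made in a line from a single vertex to itself. The claim follows by induction.

\subsection{Bounds at zero magnetization}\label{trees}

\begin{lemma}\label{twotrees}
Suppose that a multigraph becomes $4$-edge-connected when at most two lines are added, and that its lines carry matrices with rows $\le1$. Fix the index of one vertex. Then the sum over the other indices of the absolute value of the product of the lines is at most $1$.
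\end{lemma}

\noindent\emph{Proof.} Every partition of the vertices into $v\ge2$ classes is crossed by at least $2v-2$ lines. By the theorem of Nash-Williams and Tutte \cite{nwt}, this condition is equivalent to the existence of two edge-disjoint spanning trees. Bound the other lines by $1$ and apply the Cauchy--Schwarz inequality to the two trees. The sum of the squared product over a tree is at most $1$, by summing from the leaves. \hfill$\square$

\medskip
At $m=0$ only diagrams without marks survive. Consider one in $\Phi_r$, or one in $\Sigma_r$ with its legs joined into a line. All its degrees are even, so all its cuts are even. By (b) it is $4$-edge-connected. Lemma~\ref{twotrees} gives the first two bounds of fact A. For the third, we also remove the line carrying $E$ and bound it by its largest entry.

\section{Estimates at non-zero magnetization}\label{appB}

\subsection{Power counting}

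We need a version of Weinberg's power counting \cite{weinberg} that uses no underlying space. Let $\lambda\ge2$. A line is \emph{hard} if its matrix has rows $\le1$ and norm $\le\lambda$. It is \emph{soft} if its matrix has entries bounded by $1$, rows $\le\lambda$ and norm $\le\lambda^2$. The matrices need not be symmetric, and a line may join a vertex to itself.

\begin{lemma}\label{power}
Consider a multigraph with hard and soft lines. Each vertex carries a function of its index bounded by $1$, and a number of tokens with the same parity as its degree. Assume that every cut has at least two lines, and that each side of a two-line cut contains a token or both ends of a soft line. Let $\omega$ be the number of soft lines plus half the number of tokens. Then the sum over all indices but one is bounded in modulus by $\ell\,\lambda^{(\omega-2)_+}$, where $\ell=O(1)(\log2\lambda)^{O(1)}$ with constants depending only on the number of lines.
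\end{lemma}

\noindent\emph{Proof.} We use induction on the number of lines, and then on the number of soft lines. The value of $\ell$ may change from one occurrence to the next. A graph without lines is a single vertex, and the bound is trivial.

\emph{Case 1: there is a two-line cut.} Choose a side $Z$ of such a cut that avoids the fixed vertex and is minimal under inclusion. Let $\omega_Z\ge1$ be the contribution to $\omega$ from inside $Z$. Take the graph induced on $Z$, with a new token at the inner end of each cut line. By minimality, at least three lines of the full graph leave every non-empty proper subset of $Z$. So every cut of the induced graph has at least two lines, with equality only if it separates the two new tokens. The induction hypothesis applies to it.

Let $X$ be its value, as a matrix indexed by the two inner ends. Fixing one end and absorbing signs into the function at the other gives $|X|\le\ell\lambda^{\omega_Z-1}$. If the ends coincide, $X$ is diagonal and the same bound holds. Let $K_1,K_2$ be the cut lines, $s$ of which are soft. Then $K_1XK_2$ is $\lambda^s\|X\|$ times a soft matrix.

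Replace $Z$ and the cut lines by this soft line. Each side of a cut of the new graph either contains the new line or was already a side of a cut of the same size. So the hypotheses still hold, with $\omega'=\omega-\omega_Z-s+1\ge2$. The total exponent is $(\omega_Z-1)+s+(\omega'-2)=\omega-2$.

In the remaining cases every cut has at least three lines.

\emph{Case 2: $\omega\le2$.} Pair the tokens by fictitious lines. All degrees become even, so the graph becomes $4$-edge-connected. Remove the fictitious and the soft lines, at most two in all, bounding the latter by $1$. Lemma~\ref{twotrees} applies.

\emph{Case 3: $\omega>2$ and some line is soft.} This line is $\lambda$ times a hard one, and making it hard lowers $\omega$ by one.

\emph{Case 4: $\omega>2$ and all lines are hard.} Split each matrix into $O(\log2\lambda)$ pieces, with singular values in $[0,2]$, $(2,4]$, $(4,8]$, and so on. Every piece has rows $\le1$. Choose one piece for each line, and let $\nu\le2\lambda$ be the largest upper endpoint that occurs.

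A piece with endpoint $\nu$ has entries $\alpha_i\cdot\beta_j$, for vectors with $\max\|\alpha_i\|\max\|\beta_j\|\le2/\nu$. For $\nu=2$, use its rows and the coordinate vectors. For $\nu>2$, give each factor the square roots of the singular values $\varsigma$, and use $\varsigma\le2\varsigma^2/\nu$. Grothendieck's inequality \cite{pisier} states that a matrix of scalar products of vectors in the unit ball lies in twice the convex hull of the sign matrices $(u_iv_j)$. So this piece is $4/\nu$ times a convex combination of sign matrices.

Absorb the signs into the vertex functions, delete the line, and put a token at each of its ends. Any two-line cut now separates these tokens, and the other lines are hard with parameter $\nu$. By induction the sum is at most $\ell\,\nu^{-1}\nu^{\omega-1}\le\ell\lambda^{\omega-2}$. Only the parities of the token numbers and their presence on each side of a cut matter, so we may assume that $\omega$ is bounded in terms of the number of lines. \hfill$\square$

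\medskip
Now assume that $|m_i|\le\sqrt t$ and $|u_i|\le1$, and that the lines have rows $O(\eps)$ and norm $O(1/t)$, with $\eps^k\le t\le1$. Consider an irreducible diagram with $r\ge2$ lines, $p\le3$ legs, and $d$ vertices that have an odd number of marks. By (b), $3d\le2r+p$. Put a token on each of these vertices and on each leg, and take $\lambda=1/(\eps t)$. With one index fixed, Lemma~\ref{power} bounds the diagram by
\begin{equation}\label{count}
\ell\,\eps^r\,t^{d/2}\,(\eps t)^{-((d+p)/2-2)_+}\le\ell\,\eps^{2r/3-1/2}.
\end{equation}
From here on, $\ell$ is a constant times a power of $\log(1/\eps)$.

For $p=2$ and $d\ge2$, the left side of (\ref{count}) is $\ell t\eps^{r+1-d/2}\le\ell t\eps^2$. For $p=2$ and $d=0$, a diagram with marks has at least two of them, and they give a factor $t$. Hence
\begin{equation}\label{E1}
|\Sigma^{(n)}(m,K)-\Sigma^{(n)}(0,K)|\le\ell\,\eps^2t .
\end{equation}
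Next let $E$ be hollow with entries $O(\rho)$, rows $O(\rho/t)$ and norm $O(\rho/t^2)$. Then
\begin{equation}\label{E2}
|\partial_K\Sigma^{(n)}(m,K)[E]|\le\ell\,\eps\rho .
\end{equation}
For $d=0$ this follows from Lemma~\ref{twotrees}, as in fact A. For $d\ge2$, the matrix $E$ is $\rho/(\eps t)$ times an admissible line, and we use the bound $\ell t\eps^2$.

\subsection{Solving for the correlations}

We work under the hypotheses of fact B. The functions $\Sigma^{(n)}$ and $f^{(n)}=\sum_{r\le n+1}f_r$ are extended to all symmetric $K$ by ignoring the diagonal of $K$. Let $Q^0=1-(1+c)^{-1}$, so that $-\kappa\preceq Q^0\preceq1-t/3$. For symmetric $X$ with $|X|\le\eps t$, put
\[
Q=Q^0+J-J^0-X,\qquad K=(1-QL)^{-1}Q=Q+QL^{1/2}(1-L^{1/2}QL^{1/2})^{-1}L^{1/2}Q .
\]
Then $Q\preceq1-t/4$ and $\|K\|\lesssim1/t$. Multiplying out gives
\[
K-c=-c\,m^2K+(1+c)(J-J^0-X)(1+LK).
\]
From this identity we read, in turn, that the rows of $K$ are $O(\eps)$, that the entries of $K-c$ are $O(\eps t)$, and that $\dg(X+K)=O(\eps^2t)$. The last estimate uses that $c$ and $J-J^0$ are hollow.

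Consider the map
\[
\Theta(X)=\Sigma^{(n)}(m,K)-\Sigma^{(n)}(0,c)+\dg(X+K).
\]
By (\ref{E1}) and fact A, $|\Theta(X)|\le\ell\eps^2t<\eps t$. Variations of $J$ and $X$ give
\[
\delta K=(1+KL)(\delta J-\delta X)(1+LK).
\]
Estimate (\ref{E2}) applies to the off-diagonal part of $\delta K$, with $\rho=\|\delta J-\delta X\|$. Also $\dg(\delta X+\delta K)=O(\eps\rho)$. Thus $|\delta\Theta|\le\ell\eps\rho$, and $\Theta$ is a contraction of the ball $|X|\le\eps t$ into its interior.

Its fixed point is smooth in $(c,J,m)$, by the implicit function theorem. It vanishes at $(J^0,0)$, and for all $m$ if $c=J=0$. At fixed $m$ it satisfies $|\delta X|\lesssim\|\delta J\|$, so that $\|\delta K\|\lesssim\|\delta J\|/t^2$. At the fixed point $K$ is hollow, and $Y=J-Q=Y^0+X$ has off-diagonal part $\Sigma^{(n)}(m,K)$. This gives the solution required in fact B, with the bounds (\ref{B1}).

\subsection{The error in the flow equation}

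The expression $I^{(n)}-\frac12\Tr(JC)$ is stationary in $K$ at this solution. This gives the first identity in (\ref{B2}), and it gives (\ref{grad}) for $\tilde F$ with $f^{(n)}$ in place of $f$. Differentiating once more along $u$, with $|u_i|\le1$, we get
\begin{equation}\label{Ru}
Ru=m\dg W+Df^{(n)}-\Sigma^{(n)}u .
\end{equation}
Here $W=DY$ solves (\ref{R1}) and (\ref{R2}) with $\Sigma^{(n)}$ in place of $\Sigma$. That is an affine fixed-point equation for $W$, whose linear part is the contraction $\delta X\mapsto\delta\Theta$.

Substitute the polynomial $W^{(n)}=\sum_{r\le n}W_r$ in this equation and in the right side of (\ref{Ru}). All terms of degree at most $n$ cancel, by the recursion of Appendix~\ref{recursion}. By Appendix~\ref{irred}, what remains is a finite combination of irreducible diagrams with at least $n+1$ lines. (Ignoring the diagonal of $DK$ only adds diagrams with two vertices identified.) By (\ref{count}), both remainders are $O(\eps^{2n/3})$, the first in the norm $|\cdot|$ and the second in each component. In particular $|W-W^{(n)}|\lesssim\eps^{2n/3}$.

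Restoring $W$ changes $DK$ by $O(\eps^{2n/3}/\eps t)$ times an admissible line. Applying (\ref{count}) to the diagrams of $f^{(n)}$, we conclude that
\[
\max_i|(Ru)_i|\lesssim\eps^{2n/3-1}/t\le\eps^{k+1}.
\]
Since $R$ is symmetric, this proves (\ref{B2}).

Finally, at $J=J^0$ we have $\nabla^2U=X+R$, so $|\nabla^2U|\lesssim\eps t$. Also $\nabla U(0)=f^{(n)}(0,c)=0$, because by (a) a diagram with one leg has a mark. This proves (\ref{B3}) and completes fact B.

\section{Lower bound on the correlation matrix}\label{appC}

The variance computation below follows Chatterjee \cite{chatterjee}. Let $h_i=(J^*\sigma)_i$ and $\xi_i=\sigma_i-\tanh h_i$. Let $\partial_ig$ be half the difference between the values of $g$ at $\sigma_i=1$ and $\sigma_i=-1$. Conditioning on the other spins gives $\avg{\xi_ig}=\avg{(1-\tanh^2h_i)\,\partial_ig}$. Moreover
\[
\avg{\tanh^2h_i}\le\avg{h_i\tanh h_i}=\avg{h_i\sigma_i}=\sum_jJ^*_{ij}c_{ij}\le\kappa\eps\le\tfrac12 .
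\]
So $\avg{(v\cdot\xi)(v\cdot\sigma)}\ge1/2$ for every unit vector $v$. By Taylor's formula, $\partial_i\xi_j$ differs from $\delta_{ij}-J^*_{ij}(1-\tanh^2h_j)$ by at most $J_{ij}^{*2}$. Hence $\avg{(v\cdot\xi)^2}\le1+\kappa+\kappa^2\le3\kappa^2$. The Cauchy--Schwarz inequality gives $\avg{(v\cdot\sigma)^2}\ge1/(12\kappa^2)$, which is fact C.

\end{document}
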